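# A Sharp Step Size Restriction for the Control Reduced Primal Interior Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The control reduced short step method for box constrained linear-quadratic elliptic control problems is considered. It performs one full Newton step per reduction $\mu\to\sigma\mu$ of the barrier parameter and is known to converge if $1-\sigma$ is a small multiple of $\alpha^{5/2}$, where $\alpha$ is the Tikhonov parameter. It is shown that in two and three space dimensions the correct order is $\alpha^{1/2}$. If $1-\sigma\le c\min(1,\sqrt\alpha)$, the method converges for every desired state and from every point of the central path. If $1-\sigma\ge C\sqrt\alpha$, there are a desired state, bounded in $L^2$ independently of $\alpha$ and $\sigma$, and a point of its central path from which the iterates oscillate forever. Additional full Newton steps per reduction do not prevent this. The constants depend only on the domain and the differential operator.

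**AMS MSC 2020:** 90C51, 49M15, 65K10

**Keywords:** interior point methods in function space, optimal control, step size restriction, divergence of Newton's method

## 1 Introduction

Short step interior point methods reduce the barrier parameter $\mu$ by a factor $\sigma<1$ and then take a single Newton step. Their cost is governed by how close to one $\sigma$ has to be. With $n$ inequality constraints, the classical theory [9] permits $1-\sigma\sim n^{-1/2}$. For pointwise constraints in function space this says nothing, since the integrated logarithm is not a self-concordant barrier, see e.g. [8].

Linear convergence has nevertheless been proved for function space methods in [11, 16], and local superlinear convergence in [15]. A self-concordant approach to state constraints is developed in [7], and the number of barrier updates for cone constraints is estimated in [1]. Particularly simple is the control reduced method of WEISER, GÄNZLER, and SCHIELA [17], which, following HINZE [5], computes the control pointwise from the adjoint state. By [17, Theorem 3.4] it converges if $1-\sigma$ is below a multiple of $\alpha^{5/2}$. Faster reduction is possible close to a nondegenerate solution [12]. As the hyperthermia example in [17] uses $\alpha=10^{-12}$, the exponent matters. This raises the question of how short the steps really have to be, and whether the method can fail at all when started on the central path.

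We show that steps with $1-\sigma\le c\min(1,\sqrt{\alpha+\mu})$ are always safe, even for $\alpha=0$. The main result is a converse in two and three dimensions, for $\mu\ge\alpha$ and for every operator of the class studied in [17]. For suitable bounded data, a step with $1-\sigma\ge C\sqrt\mu$, taken from the exact central path, sends the iteration into a permanent oscillation. Later steps may be arbitrarily short. Among constant reduction factors that are to work for all bounded data and all initial barrier parameters, the threshold is therefore $1-\sigma\asymp\sqrt\alpha$ as $\alpha\to0$.

The positive part adapts known ideas. Self-concordance survives Legendre transformation [9], and the estimate of third by second derivatives that we use goes back to [2], see also [13]. A dual functional has been used to globalize semismooth Newton methods in [6]. As for negative results, iteration bounds from below for linear programming are given in [14], cycling of the Newton-min method in [3], and mesh dependent iteration counts of active set methods in [10]. To our knowledge, no example of divergence has been published for the present method. Ours rests on the classical overshooting of Newton's method for S-shaped functions. The new point is to repeat this effect on a geometric sequence of scales, so that a barely excessive step grows into an oscillation that no longer decays with $\mu$.

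Section 2 introduces the reduced homotopy, and Section 3 derives the admissible step size. The divergent iteration is constructed in Section 4. Consequences for the choice of the reduction factor are drawn in Section 5.

## 2 The reduced homotopy

We consider the problem

$$\min_{y\in H_0^1,\,u\in L^2}\ \frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2\quad\text{subject to}\quad Ly=u,\quad -1\le u\le1 \tag{1}$$

with $y_d\in L^2$ and $\alpha\ge0$ on a bounded domain $\Omega\subset\mathbb R^d$, $d\le3$, with $\partial\Omega\in C^3$. Here $Ly=-\operatorname{div}(a\nabla y)+by$, where $a\in C^{1,1}(\bar\Omega)$ is symmetric and uniformly positive definite and $0\le b\in C^{0,1}(\bar\Omega)$. Generic constants $c$ depend only on $\Omega$ and $L$.

The solution operator $S=L^{-1}$ is bounded from $H^{-1}$ to $H_0^1$ and from $L^q$ to $W^{2,q}$ for $q=2,4$ [4, Theorem 9.15, Lemma 9.17]. We set

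$$\Gamma=\|S\|_{L^2\to L^\infty},\qquad K=\Gamma\sqrt{|\Omega|},\qquad G=S^2.$$

Write $(Sf)(x)=\langle s_x,f\rangle$ with $s_x\in L^2$. Since $H^2$ embeds into a Hölder space, $s_x$ depends continuously on $x$. Hence $G$ has the continuous kernel $G(x,x')=\langle s_x,s_{x'}\rangle$, with $|G(x,x')|\le\Gamma^2$ and $G(x,x)>0$ for $x\in\Omega$. Using also $H^1\subset L^4$ and $W^{2,4}\subset W^{1,\infty}$, we obtain

$$\|Gf\|_{L^\infty}\le\Gamma^2\|f\|_{L^1},\qquad \|\nabla Gf\|_{L^\infty}\le c\|f\|_{H^{-1}}. \tag{2}$$

For $\mu>0$ and $s\in\mathbb R$, the eliminated control $u=u(s;\mu)\in\,]-1,1[$ is the solution of

$$\alpha u+\mu(p-q)=s,\qquad p=\frac1{1-u},\quad q=\frac1{1+u}. \tag{3}$$

We write $u'=\partial_su$ and $m(\mu)=\sqrt{\mu(\alpha+2\mu)}$.

**Lemma 2.1.** *(i) The function $u(\cdot;\mu)$ is odd and increasing, and $u'$ decreases with $|s|$. Moreover, $\int_{\mathbb R}u'\,ds=2$ and $|s|u'\le1$.*

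*(ii) We have*

$$u'\le\frac1{\alpha+2\mu},\qquad|\partial_\mu u|\le\sqrt{\frac{u'}\mu},\qquad|\partial_s\log u'|\le\frac2{m(\mu)},\qquad|\partial_\mu\log u'|\le\frac3\mu.$$

*(iii) If $\alpha,\mu\le\bar\mu$ and $|s|\ge2\bar\mu$, then*

$$1-|u|\le\frac{2\bar\mu}{|s|},\qquad u'\le\frac{4\bar\mu}{s^2},\qquad|1+s\,\partial_\mu u|\le\frac{c\bar\mu}{|s|}.$$

*Proof.* Let $\varrho^2=p^2+q^2$, which is at least $2$ and increases with $|u|$. Differentiating (3) gives $u'=(\alpha+\mu\varrho^2)^{-1}$ and $\partial_\mu u=-(p-q)u'$. This yields (i) and the first bound in (ii). The other bounds in (ii) follow from $\mu\varrho^2u'\le1$, $|p-q|\le\varrho$, $|p^3-q^3|\le\varrho^3$, and

$$\partial_s\log u'=-2\mu(p^3-q^3)u'^2,\qquad\partial_\mu\log u'=-u'\big(\varrho^2+2\mu(p^3-q^3)\partial_\mu u\big).$$

For (iii) we may assume $s>0$. Then $q\le1$, and (3) gives $|\mu p-s|\le\bar\mu$. The claims follow from

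$$1-u=\frac{\mu}{\mu p},\qquad u'\le\frac\mu{(\mu p)^2},\qquad-\partial_\mu u=\frac{s-\alpha u}{\alpha\mu+(\mu p)^2+(\mu q)^2}.\qquad\square$$

The central path $v(\mu)=(y(\mu),\lambda(\mu))$ is defined by $y-y_d+L\lambda=0$ and $Ly=u(\lambda;\mu)$, that is, by

$$\lambda+Gu(\lambda;\mu)=Sy_d,\qquad y=y_d-L\lambda. \tag{4}$$

The optimal state and adjoint state of (1) are denoted by $v(0)$. Since the adjoint equation is linear, a Newton step for the pair $(y,\lambda)$ depends only on $\lambda$. Its result $\lambda^+=\mathcal N(\lambda;\mu)$ solves

$$\lambda^++G\big[u(\lambda;\mu)+u'(\lambda;\mu)(\lambda^+-\lambda)\big]=Sy_d. \tag{5}$$

For $0\le w\in L^\infty$ and $f\in L^2$, the Lax–Milgram lemma on $H^2\cap H_0^1$ provides a unique solution of $e+G(we)=Gf$. In particular, (5) is uniquely solvable. From $\|Le\|_{L^2}^2+\|\sqrt we\|_{L^2}^2=\langle f,e\rangle$ and $\|e\|_{L^\infty}\le\Gamma\|Le\|_{L^2}$ we infer

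$$|f|\le\sqrt w\,\eta\quad\Longrightarrow\quad\max\big(\|e\|_{L^\infty},\,\Gamma\|\sqrt we\|_{L^2}\big)\le\Gamma\|\eta\|_{L^2}. \tag{6}$$

This suggests measuring errors in the local norm

$$\|e\|_\mu=\max\big(\|e\|_{L^\infty},\,\Gamma\|\sqrt{w_\mu}\,e\|_{L^2}\big),\qquad w_\mu=u'(\lambda(\mu);\mu).$$

**Lemma 2.2.** *For $\mu>0$, equation (4) has a unique solution, which is continuously differentiable with respect to $\mu$ in $C(\bar\Omega)$. It satisfies*

$$\|\partial_\mu\lambda(\mu)\|_\mu\le\frac K{\sqrt\mu},\qquad\|y(\mu)-y(0)\|_{L^2}\le\sqrt{\mu|\Omega|},\qquad\|\lambda(\mu)-\lambda(0)\|_{L^\infty}\le K\sqrt\mu.$$

*Proof.* Equation (4) characterizes the minimizer of the strongly convex functional $\frac12\|L\lambda-y_d\|_{L^2}^2+\int_\Omega\int_0^{\lambda}u(s;\mu)\,ds\,dx$ on $H^2\cap H_0^1$. Its linearization $I+Gw_\mu$ is an injective compact perturbation of the identity on $C(\bar\Omega)$, so the implicit function theorem applies. The first bound follows from (6) with $f=-\partial_\mu u$ and $\eta=\mu^{-1/2}$.

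Let $u_\mu$ be the control on the path and $u_0$ the optimal control. By (3),

$$(\lambda(\mu)-\alpha u_\mu)(u_0-u_\mu)=\mu(p-q)(u_0-u_\mu)\le\mu.$$

Integrating and adding the optimality condition $\langle\lambda(0)-\alpha u_0,u_\mu-u_0\rangle\le0$ gives $\|y(\mu)-y(0)\|_{L^2}^2\le\mu|\Omega|$. The last bound follows by applying $S$. $\square$

## 3 Admissible steps

We study the following iteration. For $\mu^{k+1}=\sigma\mu^k$ it is [17, Algorithm 3.1] with exact Newton corrections.

**Algorithm 3.1.**

> select $\mu^0>0$ and $\lambda^0\in H_0^1\cap L^\infty$
> for $k=0,1,\dots$
> &emsp; select $\mu^{k+1}>0$
> &emsp; $\lambda^{k+1}=\mathcal N(\lambda^k;\mu^{k+1})$, $\ y^{k+1}=y_d-L\lambda^{k+1}$

First we estimate the domain of contraction of a Newton step.

**Lemma 3.2.** *Let $e=\lambda-\lambda(\mu)$ and $e^+=\mathcal N(\lambda;\mu)-\lambda(\mu)$. If $\|e\|_\mu\le m(\mu)/8$, then*

$$\|e^+\|_\mu\le\frac{5}{3m(\mu)}\|e\|_\mu^2,$$

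*and $e^+=Gf$ with $\|f\|_{L^2}\le c\sqrt\mu$.*

*Proof.* Let $t=\|e\|_\mu/m(\mu)$, $w=u'(\lambda;\mu)$, and $\bar w=\int_0^1u'(\lambda(\mu)+se;\mu)\,ds$. Subtracting (4) from (5) gives

$$e^++G(we^+)=G\big((w-\bar w)e\big).$$

By Lemma 2.1(ii), $|\log(w/w_\mu)|\le2t$ and $|w-\bar w|\le t\exp(2t)\,w$. Thus (6) applies with $\eta=t\exp(2t)\sqrt w\,|e|$, and $\Gamma\|\eta\|_{L^2}\le t\exp(3t)\|e\|_\mu$. Passing from $w$ to $w_\mu$ on the left of (6) costs another factor $\exp(t)$. Since $\exp(4t)\le5/3$, the first claim follows. Finally, $f=(w-\bar w)e-we^+$ satisfies $\|f\|_{L^2}\le2(\alpha+2\mu)^{-1/2}\|\eta\|_{L^2}\le c\sqrt\mu$. $\square$

**Theorem 3.3.** *Let $\alpha\ge0$ and $y_d\in L^2$. Assume that $\|\lambda^0-\lambda(\mu^0)\|_{\mu^0}\le m(\mu^0)/20$ and*

$$0\le1-\frac{\mu^{k+1}}{\mu^k}\le\frac1{20}\min\Big(1,\frac{\sqrt{\alpha+2\mu^k}}K\Big)\quad\text{for all }k. \tag{7}$$

*Then the iterates of Algorithm 3.1 satisfy*

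$$\|\lambda^k-\lambda(\mu^k)\|_{\mu^k}\le\frac{m(\mu^k)}{20},\qquad\|\lambda^k-\lambda(0)\|_{L^\infty}\le\frac{m(\mu^k)}{20}+K\sqrt{\mu^k}, \tag{8}$$

*and, for $k\ge1$,*

$$\|\nabla(\lambda^k-\lambda(\mu^k))\|_{L^\infty}+\|y^k-y(0)\|_{L^2}\le c\sqrt{\mu^k}. \tag{9}$$

*The bounds (8) remain valid if each Newton correction of $\lambda$ has a relative error of at most $1/8$ in $\|\cdot\|_{\mu^{k+1}}$.*

*Proof.* Assume the first bound in (8) for some $k$. Write $\mu=\mu^k$, $\mu^{k+1}=\sigma\mu$, and $m'=m(\sigma\mu)$. Then $\sigma\ge0.95$ and $m'\ge\sigma m(\mu)$. By Lemma 2.2 and (7),

$$\int_{\sigma\mu}^\mu\|\partial_\nu\lambda(\nu)\|_\nu\,d\nu\le K(1-\sigma)\sqrt{\mu/\sigma}\le\frac{m'}{20\sigma^{3/2}}\le0.055\,m'.$$

For $\nu\in[\sigma\mu,\mu]$, Lemma 2.1(ii) now gives $|\log(w_\nu/w_{\sigma\mu})|\le0.11+3|\log\sigma|\le0.27$, and hence $\|\cdot\|_{\sigma\mu}\le1.15\|\cdot\|_\nu$. Consequently,

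$$\|\lambda^k-\lambda(\sigma\mu)\|_{\sigma\mu}\le1.15\Big(\frac1{19}+0.055\Big)m'\le\frac{m'}8.$$

By Lemma 3.2, the exact step leaves an error of at most $0.027\,m'$. The correction has norm at most $0.152\,m'$, so inexactness adds at most $0.019\,m'$. The sum is below $m'/20$, as required. The remaining bounds follow from Lemma 2.2, (2), and the representation $e^+=Gf$ in Lemma 3.2. $\square$

**Remark 3.4.** A step with equality on the right of (7) contributes at least $1/20$ to the integral below. Thus a given $\mu<\mu^0$ is reached after at most

$$1+20\int_\mu^{\mu^0}\Big(1+\frac K{\sqrt{\alpha+2\nu}}\Big)\frac{d\nu}\nu$$

steps, independently of $y_d$.

## 4 Divergence for longer steps

We now show that (7) is sharp up to a constant factor if $\mu^k\ge\alpha$. Throughout this section $d\in\{2,3\}$. We abbreviate $\mu=\mu^0$ and assume

$$0\le\alpha\le\mu,\qquad C\sqrt\mu\le\theta<1, \tag{10}$$

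with a large constant $C$. The barrier parameters are only required to satisfy

$$\mu^1=(1-\theta)\mu,\qquad\mu^k>0,\qquad0\le\mu-\mu^k\le k\theta\mu\quad\text{for all }k. \tag{11}$$

The idea is as follows. On a fixed ball, the adjoint state will be of size $\sqrt\mu$, so that the first step moves it by a multiple of $\theta\sqrt\mu$. This reverses the sign of the control on a tiny plateau at the center. The derivative $u'$ is small there both before and after the reversal. The next Newton step therefore responds to the full jump of the control and overshoots in the opposite direction. It reverses a larger plateau of opposite sign, and so on. The last two plateaus are large enough to sustain the oscillation for all later values of the barrier parameter.

The construction involves a growth factor $\kappa\ge8$. We first choose $\kappa$ large, and then $C$ large depending on $\kappa$. Constants $c$ are independent of both, whereas $c_\kappa$ may depend on $\kappa$. By $o(1)$ we denote quantities that tend to zero as $C\to\infty$ for fixed $\kappa$, uniformly in $k$ and in all parameters satisfying (10) and (11). For instance, $\mu\le C^{-2}=o(1)$. Finally, $\varepsilon$ stands for any quantity bounded by $c/\kappa+o(1)$.

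### 4.1 Construction of the data

Assume $0\in\Omega$, and put $g=G(0,0)$ and $\beta=\Gamma^2/g\ge1$. Fix a ball $B=\{|x|<r_0\}$ with $\bar B\subset\Omega$ such that

$$|G(x,x')-g|\le g/20\qquad\text{for }x,x'\in B. \tag{12}$$

We define

$$\ell=\sqrt{g|B|\mu},\qquad\Lambda=\kappa^2\ell,\qquad z_1=\frac{\theta\ell}{\kappa^2}=\frac{g|B|\theta\mu}\Lambda.$$

Let $J$ be the least index with $\kappa^{J-1}z_1\ge\ell/\kappa$, and set $z_j=\kappa^{\min(j,J)-1}z_1$ for $j\ge1$. These numbers will be the amplitudes of the iterates. By (10),

$$\mu=o(1)z_1,\qquad\ell/\kappa\le z_J<\ell,\qquad3\le J\le|\log\mu|. \tag{13}$$

The heights and volumes of the plateaus, and the slope between them, are

$$h_j=(-1)^{j+1}\frac{z_j}4,\quad V_j=\frac{z_{j+1}}{2g}\quad(1\le j\le J),\qquad h_{J+1}=\Lambda,\qquad\gamma=\mu^{1/5}.$$

Moving outward from the origin, we define a radial $C^{1,1}$ function $\varphi(|x|)$. It equals $h_1$ on a ball $P_1$ of volume $V_1$. It passes monotonically to $h_2$ on an adjacent shell $T_1$, equals $h_2$ on a shell $P_2$ of volume $V_2$, and so on. Beyond $T_J$ it equals $\Lambda$. Each transition $T_j$ consists of three shells:

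- On the first, $|\varphi'|$ increases linearly from $0$ to $\gamma$, while $\varphi$ changes by $|h_j|/10$.
- On the second, called the wall $W_j$, we have $|\varphi'|=\gamma$.
- On the third, $|\varphi'|$ decreases linearly to $0$, while $\varphi$ changes by $|h_{j+1}|/10$.

Let $P_j^*$ be the union of $P_j$ and the adjacent shells on which $\varphi$ is parabolic. On $P_j^*$ we have $|\varphi-h_j|\le|h_j|/10$.

To continue $\varphi$ up to the boundary, let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $\bar B$, and put $E=\{\chi<1\}$. Fix also $\Phi\in C^2(\bar\Omega)$ that vanishes on $\bar B\cup\partial\Omega$, is positive elsewhere, and satisfies $\Phi\ge\delta$ on $E$. We define

$$\bar\lambda=\begin{cases}\varphi(|x|)&\text{in }B,\\ \Lambda\chi+\kappa\Phi&\text{in }\Omega\setminus B,\end{cases}\qquad\qquad y_d=L\bar\lambda+Su(\bar\lambda;\mu). \tag{14}$$

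**Lemma 4.1.** *All $P_j$ and $T_j$ lie in a ball of radius $o(1)$. On $T_j$ we have $|x|\le cV_j^{1/d}$, and*

$$|T_j|=o(1)V_j,\qquad\gamma^{-1}\sum_{j=1}^JV_j^{1-1/d}=o(1). \tag{15}$$

*Moreover, $\bar\lambda\in H^2\cap H_0^1$, $\|y_d\|_{L^2}\le c\kappa$, and $\lambda(\mu)=\bar\lambda$.*

*Proof.* The volumes grow by the factor $\kappa$, except that $V_{J-1}=V_J\le c\sqrt\mu$. As $d\ge2$, the second expression in (15) is at most $c\mu^{1/4-1/5}$.

The radial width of $P_j$ is at most $cV_j^{1/d}$. That of $T_j$ is at most $3|h_{j+1}|/\gamma\le c_\kappa V_j/\gamma=o(1)V_j^{1/d}$. Summing the widths gives the bounds on $|x|$, and then the bound on $|T_j|$.

A parabolic piece of $T_j$ belonging to the height $h\in\{h_j,h_{j+1}\}$ has width $|h|/(5\gamma)$, and $|\varphi''|=5\gamma^2/|h|$ there. Since $|h|\ge gV_j/(2\kappa)$ and $V_1\ge\mu$,

$$\int_B|\varphi''|^2dx\le c_\kappa\gamma^3\sum_jV_j^{-1/d}\le c_\kappa\mu^{3/5-1/2}=o(1).$$

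As $T_j$ encloses $P_j$, we also have

$$\int_B\frac{|\varphi'|^2}{|x|^2}\,dx\le c\gamma^2\sum_jV_j^{1-2/d}\le c\gamma^2J=o(1).$$

The two parts of $\bar\lambda$ match to first order on $\partial B$. Hence $\|\bar\lambda\|_{H^2}\le c\kappa$, which bounds $y_d$. The last claim follows from (4). $\square$

The domain is partitioned into the sets $P_j^*$, the walls $W_j$, the set $E$, and a remainder $D$. On $D$ we have $\bar\lambda\ge0.9\Lambda$, and on $E$ we have $\bar\lambda\ge\kappa\delta$.

The next lemma describes the effect of reducing the barrier parameter.

**Lemma 4.2.** *For $0\le\tau<\mu$,*

$$\Big\|u(\bar\lambda;\mu-\tau)-u(\bar\lambda;\mu)-\frac\tau\Lambda\mathbf 1_B\Big\|_{L^1}\le o(1)\frac\tau\Lambda+c\mu.$$

*Proof.* Let $Y$ be the union of $E$ and all walls. From (15) and $|\{\delta<t\}|\le ct$ we obtain

$$|Y\cap\{|\bar\lambda|<t\}|\le ct\qquad\text{for all }t>0. \tag{16}$$

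The set $\{|\bar\lambda|<2\mu\}$ lies in $Y$, so the difference of the two controls has $L^1$ norm at most $c\mu$ there. Elsewhere, Lemma 2.1(iii) gives

$$u(\bar\lambda;\mu-\tau)-u(\bar\lambda;\mu)=\frac\tau{\bar\lambda}\Big(1+\mathcal O\big(\mu/|\bar\lambda|\big)\Big).$$

By (16), the integral of $1/|\bar\lambda|$ over $Y\cap\{|\bar\lambda|\ge2\mu\}$ is at most $c|\log\mu|$. Over the sets $P_j^*$ it is at most $c\sum_jV_j/z_j\le c\kappa J$. Both bounds are $o(1)/\Lambda$.

On $D$ we have $\mu/\bar\lambda=o(1)$, and it remains to see that $\|(\Lambda/\bar\lambda)\mathbf 1_D-\mathbf 1_B\|_{L^1}=o(1)$. In $B$, this bounded function vanishes outside a ball of radius $o(1)$. On $D\setminus B$ it equals $\Lambda/(\Lambda+\kappa\Phi)$, and dominated convergence applies. $\square$

### 4.2 Analysis of the iterates

Let $e^k=\lambda^k-\bar\lambda\in H_0^1$. For the starting value we assume

$$\|e^0\|_{L^\infty}\le\mu,\qquad\|\nabla e^0\|_{L^\infty}\le\gamma/2. \tag{H$_0$}$$

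We are going to prove that, for all $k\ge1$,

$$|e^k-(-1)^kz_k|\le\frac{z_k}4\ \text{ in }B,\qquad\|e^k\|_{L^\infty}\le2\beta z_k,\qquad\|\nabla e^k\|_{L^\infty}\le\frac\gamma2. \tag{H$_k$}$$

Let $Z_k$ be the union of all $P_j^*$ with $j\le\min(k,J)$ and $j\equiv k\pmod2$. These are the plateaus reversed by the $k$-th iterate. In particular, $Z_0=\emptyset$.

**Lemma 4.3.** *Assume $(\mathrm H_k)$ for some $k\ge0$, and put $w_t=u'(\bar\lambda+te^k;\mu^{k+1})$ for $0\le t\le1$. Then*

$$\int_{\Omega\setminus Z_k}w_t\,dx\le\varepsilon,\qquad\int_\Omega w_1\,dx\le\varepsilon, \tag{17}$$

$$\int_\Omega w_1|\psi|\,dx\le c\mu^{-1/4}\|\psi\|_{H^1}\qquad\text{for all }\psi\in H_0^1. \tag{18}$$

*Proof.* (i) *The plateaus.* On $P_j^*$ we have $0.225z_j\le|\bar\lambda|\le0.275z_j$. We claim that

$$|\bar\lambda+te^k|\ge z_j/5\qquad\text{on }P_j^*, \tag{19}$$

for all $t$ if $P_j^*\not\subset Z_k$, and for $t=1$ otherwise. For $k=0$ this follows from (13). For $k\ge1$ there are three cases.

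- If $j\not\equiv k$, then $\bar\lambda$ and $e^k$ have the same sign.
- If $j\equiv k$ and $j>k$, then $|e^k|\le1.25z_j/\kappa^2\le z_j/40$.
- If $j\equiv k$ and $j\le k$, then $|e^k|\ge0.75z_j$. In this case $\lambda^k$ has the sign $(-1)^k$, opposite to that of $\bar\lambda$.

This proves (19). Since $|P_j^*|\le2V_j$ by (15), Lemma 2.1(iii) bounds the contribution of the plateaus to (17) by $c\sum_j\mu V_j/z_j^2\le c\kappa\mu/z_1=o(1)$.

(ii) *The set $D$.* Here $|e^k|\le2\beta\Lambda/\kappa^2$, so $\bar\lambda+te^k\ge\Lambda/2$. Hence $w_t\le c\mu/\Lambda^2\le c\kappa^{-4}$.

On the union of $D$ and the plateaus we now have $w_1\le c/\mu$ and $\int w_1\le1$. The $L^{4/3}$ norm of $w_1$ on this union is therefore at most $c\mu^{-1/4}$. By $H^1\subset L^4$, this gives the corresponding part of (18).

(iii) *The walls.* Along a ray from the origin, $\bar\lambda+te^k$ is monotone across $W_j$, with slope at least $\gamma/2$ in modulus. By Lemma 2.1(i), the integral of $w_t$ over this segment is at most $4/\gamma$. Polar coordinates and (15) show that the walls contribute $o(1)$ to (17).

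Extend $\psi$ by zero. For almost every direction $\omega$,

$$r^{d-1}|\psi(r\omega)|\le\int_0^\infty|\nabla\psi(s\omega)|\,s^{d-1}ds.$$

The walls thus contribute at most $4J\gamma^{-1}\|\nabla\psi\|_{L^1}$ to (18), and $J/\gamma\le c\mu^{-1/4}$.

(iv) *The set $E$.* Here $|e^k|\le\gamma\delta/2$, so $\bar\lambda+te^k\ge\kappa\delta/2$. By Lemma 2.1(i) and $|\{\delta<s\}|\le cs$,

$$\int_Ew_t\,dx\le\int_\Omega u'(\kappa\delta/2;\mu^{k+1})\,dx\le c\int_0^\infty u'(\kappa s/2;\mu^{k+1})\,ds\le\frac c\kappa.$$

Moreover, $w_1\le2/(\kappa\delta)$ on $E$. Hardy's inequality $\|\psi/\delta\|_{L^2}\le c\|\psi\|_{H^1}$ gives the remaining part of (18). $\square$

With these preparations, the main result follows by induction.

**Theorem 4.4.** *Let $d\in\{2,3\}$. There are positive constants $C$, $M$, and $c_0$, depending only on $\Omega$ and $L$, with the following property. For all $\alpha$, $\mu^0$, and $\theta$ satisfying (10), there is a desired state with $\|y_d\|_{L^2}\le M$ such that the iterates of Algorithm 3.1 obey*

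$$\|\lambda^{k+1}-\lambda^k\|_{L^2}\ge c_0\sqrt{\mu^0}\qquad\text{for all }k\ge|\log\mu^0|.$$

*This holds for every sequence of barrier parameters satisfying (11) and every starting value with*

$$\|\lambda^0-\lambda(\mu^0)\|_{L^\infty}\le\mu^0,\qquad\|\nabla(\lambda^0-\lambda(\mu^0))\|_{L^\infty}\le(\mu^0)^{1/4}. \tag{20}$$

*Proof.* We take $y_d$ from (14). Then (20) implies $(\mathrm H_0)$. Assume $(\mathrm H_k)$. Subtracting (4) from (5) gives

$$e^{k+1}=-G\big[f+w_1(e^{k+1}-e^k)\big], \tag{21}$$

where $f=f_1+f_2$ with

$$f_1=u(\bar\lambda;\mu^{k+1})-u(\bar\lambda;\mu),\qquad f_2=u(\lambda^k;\mu^{k+1})-u(\bar\lambda;\mu^{k+1}).$$

We claim that there is a function $f_0$ of one sign, vanishing outside $B$, such that

$$g\int_Bf_0\,dx=(-1)^kz_{k+1},\qquad\|f-f_0\|_{L^1}\le\varepsilon z_{k+1}. \tag{22}$$

Since $f_2=e^k\int_0^1w_t\,dt$ and $\|e^k\|_{L^\infty}\le2\beta z_{k+1}$, estimate (17) yields

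$$\|f_2\|_{L^1(\Omega\setminus Z_k)}\le\varepsilon z_{k+1}. \tag{23}$$

(i) *The first step.* For $k=0$ take $f_0=(\theta\mu/\Lambda)\mathbf 1_B$. Then (22) follows from the definition of $z_1$, Lemma 4.2, (13), and (23).

(ii) *The later steps.* For $k\ge1$ let $\tau=\mu-\mu^{k+1}$. By (11) and (13),

$$\frac{g|B|\tau}\Lambda\le\min\big((k+1)z_1,\ \ell/\kappa^2\big)\le\frac{2z_{k+1}}\kappa.$$

Here the first entry of the minimum is used for $k<J$ and the second for $k\ge J$. Lemma 4.2 now gives $\|f_1\|_{L^1}\le\varepsilon z_{k+1}$.

Let $i$ be the largest index with $P_i^*\subset Z_k$. Then $i=k$ for $k\le J$, and $i\in\{J-1,J\}$ otherwise. In either case $V_i=z_{k+1}/(2g)$. We take $f_0=2(-1)^k\mathbf 1_{P_i}$, which has the integral required in (22).

On $P_i$, the functions $\lambda^k$ and $\bar\lambda$ have the signs $(-1)^k$ and $(-1)^{k+1}$, and both have modulus at least $z_1/5$. Hence $|f_2-f_0|=o(1)$ there, by Lemma 2.1(iii). On the rest of $Z_k$ we use $|f_2|\le2$ and

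$$|Z_k\setminus P_i|\le o(1)V_i+2\sum_{j\le i-2}V_j\le\varepsilon V_i.$$

Together with (23), this proves (22).

(iii) *The amplitude.* By (2), (12), and (22),

$$\|Gf_0\|_{L^\infty}\le\beta z_{k+1},\qquad|Gf_0-(-1)^kz_{k+1}|\le z_{k+1}/20\quad\text{in }B.$$

From (21), (22), and (17) we obtain

$$\|e^{k+1}+Gf_0\|_{L^\infty}\le\varepsilon\big(z_{k+1}+\|e^{k+1}\|_{L^\infty}\big).$$

Inserting $\|e^{k+1}\|_{L^\infty}\le\|e^{k+1}+Gf_0\|_{L^\infty}+\beta z_{k+1}$ and absorbing, we find $\|e^{k+1}+Gf_0\|_{L^\infty}\le\varepsilon z_{k+1}$. We fix $\kappa$, and then $C$, so large that this last $\varepsilon$ is at most $1/5$. The choice does not depend on $k$. The first two bounds of $(\mathrm H_{k+1})$ follow.

(iv) *The gradient.* We have $|f|\le2$ and $\|f\|_{L^1}\le cz_{k+1}\le c\sqrt\mu$, and thus $\|f\|_{L^2}\le c\mu^{1/4}$. By (18),

$$\|w_1(e^{k+1}-e^k)\|_{H^{-1}}\le c\mu^{-1/4}z_{k+1}\le c\mu^{1/4}.$$

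Now (2) and (21) give $\|\nabla e^{k+1}\|_{L^\infty}\le c\mu^{1/4}\le\gamma/2$ for large $C$. This establishes $(\mathrm H_{k+1})$.

For $k\ge J$ we conclude that $|\lambda^{k+1}-\lambda^k|\ge\frac32z_J\ge3\ell/(2\kappa)$ throughout $B$. The assertion follows from (13) and Lemma 4.1. $\square$

**Remark 4.5.** The failure is stable under perturbations of the data. The proof is unaffected if a function in $H_0^1$ with $W^{1,\infty}$ norm at most $\mu$ is added to the right hand side of (21). A change of $y_d$ that is small enough in $L^4$ has this effect, and it moves $\lambda(\mu^0)$ only slightly in $W^{1,\infty}$. Divergence from the central path therefore occurs on an open subset of $L^4$, which contains smooth desired states.

## 5 Choice of the reduction factor

Let $d\in\{2,3\}$, and let $C$ and $M$ be as in Theorem 4.4. For given $\alpha$, we call $\sigma\in\,]0,1[$ *admissible* if Algorithm 3.1 with $\mu^{k+1}=\sigma\mu^k$ and $\lambda^0=\lambda(\mu^0)$ converges in $L^2$ to $v(0)$, for every $\mu^0>0$ and every $y_d$ with $\|y_d\|_{L^2}\le M$.

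**Corollary 5.1.** *The factor $\sigma$ is admissible if $1-\sigma\le\frac1{20}\min(1,\sqrt\alpha/K)$. It is not admissible if $1-\sigma\ge C\sqrt\alpha$, even if any fixed number of Newton steps is taken per reduction. In particular, no constant factor is admissible for $\alpha=0$.*

*Proof.* The first claim follows from Theorem 3.3. For the second, put $\theta=1-\sigma$ and choose $\mu^0>0$ with $\alpha\le\mu^0\le(\theta/C)^2$. Taking $n$ Newton steps per reduction means $\mu^k=\sigma^{\lceil k/n\rceil}\mu^0$. This sequence satisfies (11), so Theorem 4.4 applies. $\square$

With $\mu^0=(\theta/C)^2$, consecutive iterates eventually differ by at least $(c_0/C)(1-\sigma)$ in $L^2$, however small $\alpha$ is. Condition (11) also allows $\mu^k=\mu^1$ for all $k\ge1$. Thus even an unlimited number of full corrector steps at the new parameter fails.

Finally, a single long step suffices to spoil a run that starts from an arbitrary barrier parameter.

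**Corollary 5.2.** *Let $C$ be sufficiently large, and let $(\mu^k)$ be a prescribed positive sequence that satisfies (7) for all $k$ except one index $n$, at which*

$$\mu^n\ge\alpha,\qquad1-\mu^{n+1}/\mu^n\ge C\sqrt{\mu^n}.$$

*Then there is a desired state with $\|y_d\|_{L^2}\le M$ for which Algorithm 3.1, started at $\lambda(\mu^0)$, does not converge.*

*Proof.* Choose $y_d$ by Theorem 4.4, with $\mu^n$ in place of $\mu^0$ and $\theta=1-\mu^{n+1}/\mu^n$. Up to index $n$, the estimates (8) and (9) hold. Since $\alpha\le\mu^n\le C^{-2}$, they imply (20) for $\lambda^n$. For $k>n$, (7) gives $\mu^k-\mu^{k+1}\le c(\mu^n)^{3/2}\le\theta\mu^n$. Hence the sequence starting at index $n$ satisfies (11). $\square$

## Conclusion

In two and three dimensions, and for small $\alpha$, the largest constant relative reduction for which the control reduced method converges for all bounded data and from every point of the central path is of order $\sqrt\alpha$. For variable reductions, the restriction to order $\sqrt{\alpha+\mu}$ is sufficient, and it is sharp for small $\mu\ge\alpha$. Both statements concern the worst case for full Newton steps. The divergence result does not cover one space dimension, long steps taken only at $\mu<\alpha$, a constant factor used from a prescribed large $\mu^0$, or methods that damp or reject steps.
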